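\documentclass[pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Direct Proof of the Mutual Information-based Trainability Bound\\ in Quantum Policy Gradient Pipelines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Policy gradient methods let a classical or quantum agent learn from rewards without a model of its environment, provided that the gradient does not vanish. Jeong, Ji and Jeong recently bounded the scaled gradient norm in terms of MI-TET, the conditional mutual information between the action and a discretized reward signal. Their proof passes through two theorems on one-shot games and relies on Pinsker's inequality. In this study, we prove the same finite-horizon theorem, with the same constants, from Taylor's formula for $x\log x$ and one application of the Cauchy--Schwarz inequality. The two Cauchy--Schwarz factors are exactly twice the mutual information and the average conditional variance of the discretized reward signal, so neither needs a further estimate. No one-shot reduction and no information-theoretic inequality is used. Finally, we show that both constants are optimal.
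\end{abstract}
\maketitle

\section{Introduction}

In supervised learning, a model is told the correct answer for each training input. A reinforcement learning agent receives only rewards, and has to work out which of its actions earned them. Policy gradient methods do this by correlating the return with the score of the chosen action~\cite{Williams,Sutton}. They apply both to neural networks and to policies built from parameterized quantum circuits~\cite{Jerbi}. In the quantum case, barren plateaus~\cite{McClean} make the size of the gradient a particular concern.

If actions carry little information about returns, one expects the gradient to be small. Jeong, Ji and Jeong~\cite{JJJ} made this precise through a quantity they call MI-TET, the Mutual Information-based Temporal Expressivity and Trainability measure. Their main theorem~\cite[Theorem~3]{JJJ} bounds the scaled gradient norm by a multiple of the square root of MI-TET, plus a discretization error. Their criterion for prescreening circuit architectures also rests on this theorem.

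In this work, we give a short and self-contained proof of that theorem. We compare two distributions of the discretized reward signal, one given the state and the other given both the state and the action. After averaging over the action, every mixture of the two returns to the first. Consequently, a classical interpolation argument, which we take from Bolley and Villani~\cite{BV}, produces exactly the variance that appears in the theorem. All states, actions and time steps can then be treated in a single step.

\section{Preliminary}

\subsection{Policy Gradient Fundamentals}
\label{sec:pg}

We first fix the setting and recall the policy gradient identities~\cite{Williams,Sutton}, which are also the starting point of~\cite{JJJ}. Norms are Euclidean and logarithms are natural. Measuring information in bits would only enlarge the upper bound.

\begin{definition}[Finite-horizon Markov Decision Process]
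An environment consists of a measurable state space, a discrete action set, an initial distribution, a transition kernel, a reward function $R$, a horizon $T\ge1$ and a discount factor $\gamma\in[0,1]$. None of these depends on the parameter $\theta$. A policy $\pi_\theta(a\mid s)$ generates a trajectory $(S_t,A_t)_{t=0}^{T-1}$, whose rewards $R_t:=R(S_t,A_t)$ are assumed integrable. The return, the action-value function and the objective are
\[
G_t:=\sum_{j=t}^{T-1}\gamma^{j-t}R_j,\qquad
Q_t^{\pi_\theta}(S_t,A_t):=\E[G_t\mid S_t,A_t],\qquad
\eta(\theta):=\E[G_0].
\]
\end{definition}

Fix $\theta$. As in~\cite{JJJ}, the score $\psi_t:=\nabla_\theta\log\pi_\theta(A_t\mid S_t)$ is assumed to satisfy $\|\psi_t\|\le G_{\max}$, and the policy is assumed regular enough to differentiate under the expectation. By dominated convergence, it suffices that $\log\pi_\vartheta(a\mid s)$ be differentiable, with uniformly bounded gradient, for $\vartheta$ near $\theta$.

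With $L_t(\vartheta):=\pi_\vartheta(A_t\mid S_t)/\pi_\theta(A_t\mid S_t)$, a change of measure gives
\[
\eta(\vartheta)=\sum_{j=0}^{T-1}\gamma^j\,\E\Big[R_j\prod_{t\le j}L_t(\vartheta)\Big],
\qquad
\E[L_t(\vartheta)\mid S_t]=1 .
\]
Differentiating at $\vartheta=\theta$ and collecting the terms that contain $\psi_t$, we obtain
\begin{equation}
\nabla_\theta\eta(\theta)=\sum_{t=0}^{T-1}\gamma^t\,\E[\psi_tY_t],
\qquad
\E[\psi_t\mid S_t]=0,
\label{eq:pg}
\end{equation}
with $Y_t=G_t$. Since $\psi_t$ is a function of $(S_t,A_t)$, the same holds with $Y_t=Q_t^{\pi_\theta}(S_t,A_t)$. Everything below applies to either choice of the reward signal $Y_t$.

\subsection{Trainability and Information Inequalities}
\label{sec:earlier}

The information that an action carries about the return, given the state, was studied by Arumugam, Henderson and Bacon~\cite{AHB} as a measure of how hard credit assignment is. They interpret the divergence between the return distributions with and without knowledge of the action as an analogue of the advantage function. We work with the same pair of distributions.

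The link to the gradient norm is due to~\cite{JJJ}, where it is established in three stages. For a one-shot game, the score is conditioned on the reward, and its conditional mean is bounded by a total variation distance. Cauchy--Schwarz and Pinsker's inequality then give a first theorem. A second theorem adds discretization. The third applies the second at each state and time, and combines the results by another use of Cauchy--Schwarz.

Related inequalities occur in learning theory. Livni~\cite[Lemma~2]{Livni} relates correlation to mutual information through Pinsker's inequality and a coupling. Liang, Mitra and Wibisono~\cite[Theorem~7]{LMW} bound a covariance in terms of mutual information when one variable is sub-Gaussian. One can also reach the trainability bound by adapting the variational method of~\cite{RZ,XR}. That route projects the score on a direction, bounds an exponential moment by Hoeffding's lemma, changes measure by the Donsker--Varadhan inequality, and optimizes a scale parameter. We use none of these results.

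What we do borrow is a technique. Bolley and Villani~\cite{BV} write relative entropy as a Taylor remainder and apply Cauchy--Schwarz to obtain weighted Pinsker inequalities. For a general weight, they must then control its second moment under a mixture, which they do through an exponential moment. The same remainder, averaged against the density $2(1-u)$ as below, appears in~\cite[Lemma~5.1]{Schmitt}. Nishiyama~\cite{Nishiyama} uses the closely related Cram\'er--Rao bound along a mixture path. Our observation is that, in the trainability problem, the second moment of the natural weight is constant along this path.

\section{Main Results}

\subsection{Formulation of MI-TET}

We use the instantaneous version of MI-TET from~\cite{JJJ}.

\begin{definition}[Instantaneous MI-TET]
\label{def:mitet}
Suppose that $Y_{\min}\le Y_t\le Y_{\max}$ for all $t$. Divide this range into $B$ bins of equal width $\Delta$, with midpoints $m_1,\dots,m_B$. Independently of the trajectory, draw a time $J\in\{0,\dots,T-1\}$ with $\Pr(J=t)$ proportional to $\gamma^t$, and set
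\[
\bar S:=(J,S_J),\qquad A:=A_J,\qquad Y:=Y_J,\qquad \psi:=\psi_J .
\]
Let $\tilde Y$ be the index of the bin containing $Y$, and let $g(\tilde Y):=m_{\tilde Y}$, so that $|Y-g(\tilde Y)|\le\Delta/2$. In terms of the random probability vectors
\[
p_k:=\Pr(\tilde Y=k\mid\bar S,A),\qquad q_k:=\Pr(\tilde Y=k\mid\bar S),
\]
the instantaneous MI-TET is
\[
I(A;\tilde Y\mid\bar S)=\E\sum_kp_k\log\frac{p_k}{q_k}.
\]
\end{definition}

By the tower property,
\begin{equation}
\E[p_k\mid\bar S]=q_k .
\label{eq:tower}
\end{equation}
In particular, $p_k=0$ almost surely on the event $\{q_k=0\}$. Such indices are omitted from all sums over $k$, and $0\log0=0$.

For the scaled objective $\eta':=\eta/\sum_{t=0}^{T-1}\gamma^t$, the identities~\eqref{eq:pg} read
\begin{equation}
\nabla_\theta\eta'(\theta)=\E[\psi Y],\qquad \E[\psi\mid\bar S]=0,
\label{eq:score}
\end{equation}
where $\psi$ is a function of $(\bar S,A)$.

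\subsection{Theorem on Trainability}

\begin{theorem}[Trainability Theorem of Jeong, Ji and Jeong]
\label{thm:main}
In the setting of Section~\ref{sec:pg} and Definition~\ref{def:mitet}, let $\sigma^2:=\E[\Var(g(\tilde Y)\mid\bar S)]$. For either choice $Y_t\in\{G_t,\,Q_t^{\pi_\theta}(S_t,A_t)\}$,
\[
\|\nabla_\theta\eta'(\theta)\|
\le\sqrt2\,G_{\max}\,\sigma\sqrt{I(A;\tilde Y\mid\bar S)}+G_{\max}\Delta/2 .
\]
\end{theorem}

\begin{proof}
Put $v:=\sum_kq_km_k$ and $w_k:=m_k-v$. These are functions of $\bar S$, with $\sum_kq_kw_k=0$ and $\E\sum_kq_kw_k^2=\sigma^2$. Rounding moves $Y$ by at most $\Delta/2$, so $\E[Y\mid\bar S,A]-v$ is within $\Delta/2$ of $\sum_kp_kw_k=\sum_k(p_k-q_k)w_k$. Hence, by~\eqref{eq:score},
\begin{equation}
\|\nabla_\theta\eta'(\theta)\|
=\big\|\E\big[\psi\,\big(\E[Y\mid\bar S,A]-v\big)\big]\big\|
\le G_{\max}\,\E\sum_k|p_k-q_k|\,|w_k|+G_{\max}\Delta/2 .
\label{eq:start}
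\end{equation}

Let $U$ be independent of everything else, with density $2(1-u)$ on $(0,1)$, and put $r_k:=(1-U)q_k+Up_k>0$. By Cauchy--Schwarz,
\begin{equation}
\Big(\E\sum_k|p_k-q_k|\,|w_k|\Big)^2
\le\Big(\E\sum_kr_kw_k^2\Big)\Big(\E\sum_k\frac{(p_k-q_k)^2}{r_k}\Big).
\label{eq:cs}
\end{equation}
The first factor equals $\sigma^2$, because $\E[r_k\mid\bar S]=q_k$ by~\eqref{eq:tower}. For the second, Taylor's formula for $x\mapsto x\log(x/q)$ at $x=q>0$ gives
\begin{equation}
p\log\frac pq=(p-q)+\int_0^1\frac{(p-q)^2}{(1-u)q+up}\,(1-u)\,du .
\label{eq:taylor}
\end{equation}
This also holds at $p=0$, where it reads $0=-q+q$. Apply it to $(p_k,q_k)$, sum over $k$ and take expectations. Since $\sum_k(p_k-q_k)=0$, the second factor in~\eqref{eq:cs} equals $2I(A;\tilde Y\mid\bar S)$. Substituting into~\eqref{eq:start} proves the theorem.
\end{proof}

It matters that the average over the action is taken inside~\eqref{eq:cs}. For an individual action, $\sum_kr_kw_k^2$ can be far larger than the conditional variance. Its average over the action equals that variance for every value of $U$.

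For comparison, if $p$ and $q$ are fixed and each $w_k$ is replaced by $1$, then~\eqref{eq:cs} and~\eqref{eq:taylor} form a standard short proof of Pinsker's inequality. Thus, after the centering and rounding in~\eqref{eq:start}, the whole finite-horizon theorem takes the same two steps as the inequality that the original proof quotes.

\subsection{Special Cases and Optimality}

The one-shot theorems of~\cite{JJJ} now become special cases. Their Theorem~2 is Theorem~\ref{thm:main} with $T=1$ and a fixed initial state. For their Theorem~1, let the $m_k$ instead list the distinct values of the bounded reward $R(a)$, and let $\tilde Y$ be the index of $R(A)$. There is then no rounding error, and the same proof gives
\[
\|\nabla_\theta\E[R(A)]\|\le\sqrt2\,G_{\max}\sqrt{\Var(R)}\sqrt{I(A;R)} .
\]

The proof never sums over states or actions, so it also covers continuous actions whenever~\eqref{eq:score} holds. Given~\eqref{eq:score}, even the uniform bound on the score can be weakened to $\E\|\psi\|^2<\infty$. Keep $\|\psi\|$ inside the expectation in~\eqref{eq:start}, and use the weight $\|\psi\|\,|w_k|$ in~\eqref{eq:cs}. Since $\E U=1/3$, this yields
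\begin{equation}
\|\nabla_\theta\eta'(\theta)\|
\le\sqrt{2I(A;\tilde Y\mid\bar S)}\;
\Big(\E\Big[\|\psi\|^2\sum_k\frac{p_k+2q_k}{3}\,w_k^2\Big]\Big)^{1/2}
+\frac\Delta2\,\E\|\psi\| .
\label{eq:unbounded}
\end{equation}

Finally, neither constant in Theorem~\ref{thm:main} can be improved.

\begin{proposition}[Optimality of the constants]
\label{prop:sharp}
Suppose that $C,c\ge0$ are constants such that
\[
\|\nabla_\theta\eta'(\theta)\|\le C\,G_{\max}\,\sigma\sqrt{I(A;\tilde Y\mid\bar S)}+c\,G_{\max}\Delta
\]
in every instance of Theorem~\ref{thm:main}. Then $C\ge\sqrt2$ and $c\ge1/2$.
\end{proposition}

The proof consists of two examples, given in Appendix~\ref{app:sharp}.

\section{Conclusion and Future Works}

\subsection{Summary and Value of Findings}

We have proved the main trainability theorem of~\cite{JJJ} for every finite horizon, every $\gamma\in[0,1]$, every bin count and both reward signals. Beyond the policy gradient identities and the triangle inequality, the proof needs one Cauchy--Schwarz inequality whose factors are computed exactly. The tower property gives the variance, and Taylor's formula gives the mutual information together with the constant $\sqrt2$.

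\subsection{Limitations and Future Directions}

The theorem and the interpolation technique are both known, and our contribution is the direct route from one to the other. The bound remains one-sided. An action may change the spread of the return without changing its mean, so positive information need not produce a nonzero gradient. The argument also uses no property of quantum circuits. It would be interesting to know for which circuit families the averaged bound~\eqref{eq:unbounded} is substantially smaller than the bound involving $G_{\max}$.

\begin{thebibliography}{99}

\bibitem{Williams}
R.~J. Williams, Simple statistical gradient-following algorithms for connectionist reinforcement learning, Machine Learning \textbf{8}, 229--256 (1992).

\bibitem{Sutton}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour, Policy gradient methods for reinforcement learning with function approximation, Advances in Neural Information Processing Systems \textbf{12} (1999).

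\bibitem{Jerbi}
S.~Jerbi, C.~Gyurik, S.~C. Marshall, H.~J. Briegel, and V.~Dunjko, Parametrized quantum policies for reinforcement learning, Advances in Neural Information Processing Systems \textbf{34} (2021).

\bibitem{McClean}
J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven, Barren plateaus in quantum neural network training landscapes, Nature Communications \textbf{9}, 4812 (2018).

\bibitem{JJJ}
J.~Jeong, D.~Ji, and K.~Jeong, A mutual information-based metric for temporal expressivity and trainability estimation in quantum policy gradient pipelines, arXiv:2512.05157 (2025). Theorem numbers refer to the version dated March 2026.

\bibitem{BV}
F.~Bolley and C.~Villani, Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities, Annales de la Facult\'e des Sciences de Toulouse, S\'erie 6, \textbf{14}, 331--352 (2005).

\bibitem{AHB}
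D.~Arumugam, P.~Henderson, and P.-L. Bacon, An information-theoretic perspective on credit assignment in reinforcement learning, arXiv:2103.06224 (2021).

\bibitem{Livni}
R.~Livni, Information theoretic lower bounds for information theoretic upper bounds, arXiv:2302.04925 (2023).

\bibitem{LMW}
J.~Liang, S.~Mitra, and A.~Wibisono, Characterizing dependence of samples along the Langevin dynamics and algorithms via contraction of $\Phi$-mutual information, arXiv:2402.17067 (2024).

\bibitem{RZ}
D.~Russo and J.~Zou, Controlling bias in adaptive data analysis using information theory, Proceedings of the 19th International Conference on Artificial Intelligence and Statistics (2016).

\bibitem{XR}
A.~Xu and M.~Raginsky, Information-theoretic analysis of generalization capability of learning algorithms, Advances in Neural Information Processing Systems \textbf{30} (2017).

\bibitem{Schmitt}
L.~Schmitt, Relative entropy representations via tracial joint spectral measures, arXiv:2609.12547 (2026).

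\bibitem{Nishiyama}
T.~Nishiyama, A new lower bound for Kullback--Leibler divergence based on Hammersley--Chapman--Robbins bound, arXiv:1907.00288 (2019).

\end{thebibliography}

\appendix

\section{Proof for the Optimality of the Constants}
\label{app:sharp}

Both examples use the actions $a=\pm1$ and the policy $\pi_\theta(a\mid s)=e^{\theta a}/(2\cosh\theta)$ at $\theta=0$. The score is then $a$, so we may take $G_{\max}=1$. We use $Y_t=G_t$ and $[Y_{\min},Y_{\max}]=[-1,1]$, so that $\Delta=2/B$.

First, take $T=1$, a single state, $R(s,a)=a$ and $B=1$. Then $\eta'(\theta)=\tanh\theta$ has derivative $1$ at zero, while MI-TET vanishes and $\Delta=2$. Hence $c\ge1/2$.

Next, take $T=2$, $\gamma=1$, $B\ge2$ and $R(s,a)=s$. Start at $S_0=0$, and let $S_1\in\{-1,1\}$ satisfy
\[
\Pr(S_1=y\mid A_0=a)=\frac{1+\varepsilon ay}{2},\qquad 0<\varepsilon<1 .
\]
Then $G_0=G_1=S_1$, and $\eta'(\theta)=(\varepsilon/2)\tanh\theta$ has derivative $\varepsilon/2$ at zero. On $\{J=1\}$, the state determines $\tilde Y$, so this event contributes neither variance nor information. On $\{J=0\}$, which has probability $1/2$, the variable $g(\tilde Y)=(1-1/B)S_1$ takes its two values with equal probability. Therefore
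\[
\sigma^2=\tfrac12(1-1/B)^2,\qquad I(A;\tilde Y\mid\bar S)=\tfrac12\,d(\varepsilon),
\]
where
\[
d(\varepsilon):=\frac{1+\varepsilon}{2}\log(1+\varepsilon)+\frac{1-\varepsilon}{2}\log(1-\varepsilon)
=\frac{\varepsilon^2}{2}+O(\varepsilon^4).
\]
The assumed bound becomes $\varepsilon\le C(1-1/B)\sqrt{d(\varepsilon)}+4c/B$. Letting $B\to\infty$ and then $\varepsilon\to0$ gives $C\ge\sqrt2$. This proves Proposition~\ref{prop:sharp}. \qed

\end{document}
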